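# The Approximability of Size Regularized Cut near Its Critical Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Ji proved that minimizing the size regularized cut (SRcut) is NP-complete. We strengthen this to an inapproximability theorem with a matching algorithm. Let $\alpha^*$ be the regularization parameter at which a random partition has expected cost zero. Suppose that some partition of size ratio at least $R$ has negative cost at $(1-\rho)\alpha^*$. Unless NP = RP, the smallest parameter at which a partition of negative cost can always be found efficiently is
$$\bigl(1-\Theta(\rho\max\{\rho,R\})\bigr)\alpha^* .$$
We also show that SRcut has a constant-factor approximation with arbitrarily small additive error exactly when $\alpha/\alpha^*\ge1$. Both lower bounds are NP-hardness results for simple unweighted graphs.

## 1 Introduction

Graph clustering methods trade the weight of a cut against the balance of its sides. The size regularized cut of Chen, Zhang and Ji [6] subtracts $\alpha$ times the product of the cluster sizes from the cut weight. Leaving all vertices in one cluster costs zero, so a partition improves on doing nothing only if its cost is negative. Above a critical parameter $\alpha^*$, a random partition has negative expected cost. Below $\alpha^*$, a partition of negative cost has a sparser cut than a random one.

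The NP-completeness theorem of [6] reduces graph bisection to SRcut with $\alpha$ larger than the maximum degree. On $N$ vertices this means $\alpha>(N-1)\alpha^*$. The theorem concerns exact minimization, and it does not address parameters comparable to $\alpha^*$.

Much has been learned about related problems. Deciding whether the minimum SRcut is negative is the sparsest cut problem with product demands, which Matula and Shahrokhi [16] proved NP-hard. Feige [9], Khot [13], Ambühl et al. [1] and Raghavendra et al. [18] obtained approximation gaps for bisection or sparsest cut under assumptions stronger than P ≠ NP. A recent preprint of OpenAI [17] proves that every constant factor is NP-hard for uniform sparsest cut, and Bonnet [4] extended this to bisection. Large multiplicative gaps can occur only far below $\alpha^*$. The algorithms of Arora et al. [2] and Trevisan [21] also have informative guarantees only there. Near $\alpha^*$, SRcut includes two-community modularity. Dinh et al. [7] ruled out purely multiplicative approximation of modularity. For two communities, Kawase et al. [12] achieved additive error $0.166$, while the rounding of Charikar and Wirth [5] loses a logarithmic factor.

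In this paper, we determine up to absolute constants how much of the distance to $\alpha^*$ an efficient algorithm can preserve. Without information on cluster sizes, a relative distance $\rho$ shrinks to $\Theta(\rho^2)$. If the size ratio is known to be at least $R$, it shrinks to $\Theta(\rho\max\{\rho,R\})$. Theorem 4.3(a) gives the lower bound and Theorem 5.3 the algorithm. Theorems 4.3(b) and 5.2 show that $\alpha^*$ is also the exact point at which constant-factor approximation becomes possible.

## 2 Size regularized cut and its critical parameter

Let $\mathbf W$ be a symmetric nonnegative affinity matrix on a set $\mathcal V$ of $N$ vertices, and let $\boldsymbol\beta$ be a nonnegative weight vector. All inputs and parameters are rational. Write $|S|_\beta=\sum_{i\in S}\beta_i$ and $\bar S=\mathcal V\setminus S$, and let $\mathbf e$ be the all-ones vector. The cost function of [6] is
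$$\mathrm{SRcut}_\alpha(S)=\sum_{i\in S,\,j\in\bar S}W_{ij}-\alpha|S|_\beta|\bar S|_\beta .$$
Its minimum $\mathrm{SRcut}^*_\alpha$ is at most zero. A partition is *negative at $\alpha$* if its cost is negative. Its *size ratio* is the smaller of $|S|_\beta,|\bar S|_\beta$ divided by the larger.

The *critical parameter* is
$$\alpha^*=\frac{\sum_{i\ne j}W_{ij}}{\sum_{i\ne j}\beta_i\beta_j},$$
where both sums are assumed positive.

**Definition 2.1 (Margin)** *An instance has margin $(\rho,R)$, where $0<\rho<1$ and $0\le R\le1$, if some partition of size ratio at least $R$ is negative at $(1-\rho)\alpha^*$.*

## 3 Tests with nearly independent queries

Our reduction needs a cut gap proportional to the total edge weight. The statement of the main theorem of [17] does not provide this, so we prove what is needed. We claim no novelty for this section. The list of directions, the encoding by determinants, correction along most directions, and mixing parity queries are ideas from [17]. The correction argument is in the style of [20, 8].

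We use the following result on algebraic-geometry codes without proof.

**Lemma 3.1 (Quadratic Pencil [17, Section 2])** *For every $0<\lambda<1$ there are a power of two $q$ and a deterministic algorithm that, given $d$, constructs $u_1,\dots,u_m\in\mathbb F_q^d$ in time $2^{O(d)}$, with $m=O(d)$. The list contains the standard basis. Every homogeneous quadratic polynomial that is nonzero somewhere on the list vanishes on at most $\lambda m$ entries.*

**Definition 3.2 (Directions and Flats)** *A $\lambda$-family of directions in a finite $\mathbb F_2$-space $X$ is a list of linear maps $A:\mathbb F_2^{24}\to X$ with $|\mathbb E_A\chi(At)|\le\lambda$ for every $t\ne0$ and every nontrivial character $\chi$. The degree of $f:X\to\mathbb F_2$ on the flat $(x,A)$ is the degree of $t\mapsto f(x+At)$. The flat is bad for $f$ if this degree exceeds $7$.*

Throughout, $\lambda\le2^{-24}$. Expansion in characters shows that a set $Z\subseteq X$ of density $\zeta$ satisfies
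$$\Pr_{x,A,t}[x\in Z,\ x+At\in Z]\le\zeta^2+2^{-23}\zeta. \tag{1}$$
Recall also that a nonzero Boolean function of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of its inputs.

**Lemma 3.3 (Distance and Correction)**

*(a) If $f\ne0$ has degree at most $17$ on all flats in at least half of the directions, then its support has density at least $2^{-19}$.*

*(b) If a fraction $\epsilon\le2^{-28}$ of flats is bad for $f$, then changing at most an $8\epsilon$ fraction of its values removes all bad flats outside a $2^{24}\epsilon$ fraction of the directions.*

**Proof:** For (a), apply (1) to the support. The left side is at least $2^{-18}\zeta$.

For (b), put $\theta=2^{-9}$. Say that a direction $B$ *predicts* $P(0)$ at $x$ if $t\mapsto f(x+Bt)$ is within relative distance $\theta$ of a polynomial $P$ of degree at most $7$. There is at most one such $P$.

We maintain a set $\mathcal D$ of directions, initially all of them. Let $\epsilon_A$ be the fraction of bad flats in direction $A$, and let $\Delta=\mathbb E_A[1_{\mathcal D}(A)\epsilon_A]$. A round first discards the directions with $\epsilon_A>2^{-23}$, which have mass at most $2^{23}\Delta$. It then simultaneously flips every value $f(x)$ contradicted by the predictions of more than half of the remaining directions. As long as those directions have mass at least $1/2$, at most a $4\Delta$ fraction of values is flipped. We show that the round at least halves $\Delta$.

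For remaining directions $A,B$, consider the array $f(x+As+Bt)$ before the flips. Call it *fine* if at most a $\theta$ fraction of its rows and at most a $\theta$ fraction of its columns are bad.

A polynomial of degree at most $7$ is determined by its values outside any $\theta$ fraction of points. Interpolating in each variable from the intersection of the good rows and columns of a fine array therefore gives a polynomial $P(s,t)$, of degree at most $7$ in each of $s,t$, that agrees with all good rows and columns. Every row and column is within distance $\theta$ of $P$. Thus $B$ predicts $P(s,0)$ at $x+As$. Moreover, $P(\cdot,0)$ does not depend on $B$, since it is the polynomial nearest to $s\mapsto f(x+As)$.

Consequently, $(x,A)$ is good after the round if more than half of the remaining $B$ give fine arrays. Fix a remaining $A$. By (1) and Markov's inequality for the square, the probability over $x,B$ that more than a $\theta$ fraction of the flats $(x+Bt,A)$ is bad is at most
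$$\theta^{-2}(\epsilon_A^2+2^{-23}\epsilon_A)\le\epsilon_A/16 .$$
Counting rows and columns, the new value of $\Delta$ is at most $4\cdot2\cdot\Delta/16=\Delta/2$.

Summing over rounds, the discarded mass is at most $2^{24}\epsilon<1/2$, and the changed fraction is at most $8\epsilon$. Since $\Delta$ has finitely many possible values, it reaches zero. $\square$

A 3-uniform hypergraph is *colorable* if it has a 2-coloring with no monochromatic edge. Deciding this is NP-complete [15].

**Lemma 3.4 (Mixing Tests)** *There are absolute constants $k_0,\epsilon_0>0$ with the following property. For every fixed $0<\lambda\le2^{-24}$, a 3-uniform hypergraph can be converted in polynomial time into three tests on two tables of bits. Each test draws a uniform sample from a set of polynomial size and makes a fixed number, at most $k_0$, of queries. Moreover:*

1. *Each query is uniform on one table.*
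2. *Any two queries $v,v'$ of a test satisfy $|\mathrm{Cov}(\phi(v),\phi'(v'))|\le\lambda$ for all $[0,1]$-valued $\phi,\phi'$.*
3. *If the hypergraph is colorable, some tables are always accepted. Otherwise, for all tables, the rejection probabilities sum to at least $\epsilon_0$.*

**Proof:** Add isolated vertices so that the vertex set is $\mathbb F_2^d$. With the list from Lemma 3.1, let $H$ be the $\mathbb F_q$-span of the matrices $u_ju_j^T$. It has size $2^{O(d)}$ and contains the subgroup $Z=\{\mathrm{diag}(x):x\in\mathbb F_2^d\}$.

The directions in $H$ are $t\mapsto L(t)u_ju_j^T$, over all $j$ and all $\mathbb F_2$-linear $L:\mathbb F_2^{24}\to\mathbb F_q$. A nontrivial character of $H$ is $(-1)^{\mathrm{Tr}\,\varphi}$ for a nonzero $\mathbb F_q$-linear functional $\varphi$. Its average at $t\ne0$ is $\Pr_j[\varphi(u_ju_j^T)=0]\le\lambda$. So this is a $\lambda$-family.

Let $Y=(H/Z)^3$ and $X=H^3\times Y$, and write $[M]\in Y$ for the class of $M\in H^3$. A direction in $X$ consists of three independent directions in $H$ and a uniform linear map into $Y$. This is again a $\lambda$-family, and its distribution is invariant under the shear $(M,y)\mapsto(M,y+[M])$.

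Fix an $\mathbb F_2$-linear map $\tau:\mathbb F_q\to\mathbb F_2$ with $\tau(1)=1$. For $x\in\mathbb F_2^d$ and $M\in H$, define
$$\eta_x(M)=\tau\bigl(\det(M+I+\mathrm{diag}(x))\bigr).$$
Determinants are affine along rank-one lines, so $\eta_x$ has degree at most $1$ on every flat. Also $\eta_x(\mathrm{diag}(x'))=1[x=x']$. Multilinearity in the rows gives $\sum_x\eta_x=\tau(\det I)=1$.

For $f:H\to\mathbb F_2$ and $M=(M_1,M_2,M_3)$, put $f_r=f(M_r)$ and
$$\Phi_f(M)=(1+f_1+f_2)(1+f_1+f_3)\sum_{\text{edges }(x^1,x^2,x^3)}\ \prod_{r=1}^3\eta_{x^r}(M_r).$$
If $\Phi_f$ vanishes on $Z^3$, then $f|_Z$ is a proper coloring.

*The tests.* The tables are $f:H\to\mathbb F_2$ and $g:X\to\mathbb F_2$. The first two tests check that a random flat is not bad for $f$ and for $g$, respectively. The third draws $(M,y)\in X$ and checks
$$g(M,y+[M])+g(M,y)+\Phi_f(M)=0. \tag{2}$$
It does not read the five required values directly. It replaces the value at a point $x$ by the sum of the values at $x+At$ over $t\ne0$, using a fresh direction $A$ each time. The two agree unless $(x,A)$ is bad.

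Every query is uniform. Two queries in one flat differ by a step $At$ with $t\ne0$. For queries in different flats, the second is obtained from a uniform point by such a step, drawn independently of that point and of the first query. Averaging over the step contracts mean-zero functions by $\lambda$ in $L^2$. This proves properties 1 and 2, with $k_0=5\cdot2^{24}$.

*Completeness.* Let $I_j$ consist of the sums $\sum_\nu\ell_\nu h_\nu$, where each $\ell_\nu$ is an $\mathbb F_2$-linear functional vanishing on $Z$ (on $Z^3$ for functions on $H^3$), and each $h_\nu$ has degree at most $j$ on all flats.

Put $\xi_i=\tau(M_{ii})$ for $M\in H$. Row $i$ of $M+I+\mathrm{diag}(x)$ is $\xi_i+1+x_i$ times the $i$th unit vector, plus an $\mathbb F_2$-linear function of $M$ that vanishes on $Z$. Expanding along this row gives
$$\eta_x\in(\xi_i+1+x_i)h+I_1,$$
with $h$ of degree at most $1$, since cofactors are also affine along rank-one lines. If $x_i\ne x_i'$, the two leading factors multiply to zero. Hence $\eta_x\eta_{x'}\in I_3$ for $x\ne x'$.

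Given a proper coloring $c$, take $f=\sum_xc_x\eta_x$. Then
$$\eta_x(f+c_x)=\sum_{x'\ne x}(c_x+c_{x'})\eta_x\eta_{x'}\in I_3 .$$
For each edge, the quadratic $(1+f_1+f_2)(1+f_1+f_3)$ vanishes at the colors of that edge. It is therefore a combination of the three expressions $f_r+c_{x^r}$, with coefficients affine in $f_1,f_2,f_3$. It follows that $\Phi_f\in I_6$, say $\Phi_f=\sum_\nu\ell_\nu h_\nu$. The table $g(M,y)=\sum_\nu\ell_\nu(y)h_\nu(M)$ has no bad flat and satisfies (2).

*Soundness.* Suppose each test rejects with probability at most $\epsilon_0=2^{-28}$. Correct both tables by Lemma 3.3(b), and let $\Psi$ be the left side of (2) for the corrected tables. Its support has density at most $(1+5+40)\epsilon_0<2^{-19}$. Outside a $5/16$ fraction of directions, $\Psi$ has degree at most $17$ on all flats. Lemma 3.3(a) gives $\Psi=0$. On $Z^3$ the two values of $g$ cancel, so the corrected $f$ gives a proper coloring. $\square$

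## 4 Size regularized cut and hypergraph coloring

We first turn the tests into a cut problem whose negative weights are thinly spread. Using quasi-random queries to obtain cut gaps goes back to [9, 13]. The auxiliary bits below are a standard device from graph-cut methods [11].

**Lemma 4.1 (Signed Cuts)** *There are constants $0<\gamma\le1\le K$ and a polynomial-time map from 3-uniform hypergraphs to symmetric $n\times n$ matrices $J$ with zero diagonal such that*
$$J_{ij}\ge-1,\qquad 0\le\sum_{i,j}J_{ij}\le Kn^2 .$$
*If the hypergraph is colorable, some cut not separating indices $1$ and $2$ has $J$-weight at most $-\gamma n^2$. Otherwise every cut has nonnegative weight. The entries have a polynomially bounded common denominator, and $n$ can be made larger than any given constant.*

**Proof:** For each sample of each test, write the rejection indicator as a real multilinear polynomial in the queried bits. Consider a monomial $c\prod_{i\in T}x_i$, and put $s=\sum_{i\in T}x_i$. The function $c\,1[s=|T|]-|c|s^2$ is concave on $\{0,\dots,|T|\}$. It is thus an affine function plus a nonnegative combination of the functions
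$$\min\{0,j-s\}=\min_{z\in\{0,1\}}z(j-s).$$

Now use $xy=(x+y-1[x\ne y])/2$. The rejection indicator becomes a minimum, over boundedly many fresh auxiliary bits, of an affine function plus weighted terms $1[x_i\ne z]$ and $1[x_i\ne x_j]$. The weights of the first kind are nonnegative. All coefficients are half-integers bounded in absolute value by an integer $b_0$ depending only on $k_0$.

For each pair of queries, add $b_0\,1[x_i\ne x_j]$. Then subtract $b_0\Pr[x_v\ne x_{v'}]$, where $v,v'$ are independent uniform positions in the corresponding tables. Average over samples and sum over tests to obtain a function $\mathcal E(x,z)$.

Put $\Lambda=3k_0^2b_0$. By property 2 of Lemma 3.4, $\min_z\mathcal E(x,z)$ is within $\Lambda\lambda$ of the sum of the rejection probabilities. Fix $\lambda$ so that $\Lambda\lambda\le\epsilon_0/4$. Negative pair weights now occur only between table positions. They are at least $-\Lambda m_vm_{v'}$, where $m_v$ is the reciprocal of the size of the table containing $v$.

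Introduce terminals representing $0$ and $1$. Up to a constant, each linear term is a nonnegative edge to one terminal. Also join every table position $v$ to both terminals with weight $\Lambda m_v$. Finally, choose the weight between the terminals so that a cut separating them has weight $\mathcal E(x,z)-\epsilon_0/2$. The total absolute weight is $O(1)$.

In the colorable case, some cut has weight at most $-\epsilon_0/4$. Otherwise all cuts separating the terminals are positive. A set $S$ containing neither terminal has cut weight at least $2\Lambda m(S)-2\Lambda m(S)=0$, because the total mass $\sum_vm_v$ is $2$.

Take a polynomially bounded $n_0$ that is divisible by both table sizes and exceeds the number of nodes. Make $m_vn_0$ copies of position $v$, $n_0$ copies of each terminal, and one copy of each auxiliary bit. Then $4n_0\le n\le5n_0$. Spread each weight evenly over the corresponding pairs of copies.

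Every new cut weight is an average of old ones, obtained by independently choosing one copy of each node. Every old cut weight still occurs. All entries are at least $-O(n_0^{-2})$, so scaling by a constant times $n_0^2$ gives $J_{ij}\ge-1$. Let indices $1,2$ be copies of one terminal, and increase $J_{12}=J_{21}$ if necessary to make the total nonnegative. $\square$

**Lemma 4.2 (Removing Weights)** *Let $\boldsymbol\beta=\mathbf e$ and $N>4$. Let $\mathbf W$ have zero diagonal, polynomially bounded entries and a polynomially bounded common denominator. In polynomial time one can construct a simple unweighted graph $G'$ and a number $t>0$ such that:*

1. *$(1-1/N)\,t\alpha^*(\mathbf W)\le\alpha^*(G')\le t\alpha^*(\mathbf W)$.*
2. *Every partition lifts to $G'$, preserving its size ratio and the value $\mathrm{SRcut}_\alpha/(\alpha|\mathcal V|^2)$ when $\alpha$ is replaced by $t\alpha$.*
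3. *If $\mathbf W$ has no negative partition at $1$, then $G'$ has none at $(1-4/N)t$.*

**Proof:** Let $Q$ be the common denominator, and choose a polynomially bounded odd prime $p>Q\sum_{i,j}W_{ij}$. Assign $QW_{ij}$ one-dimensional subspaces of $\mathbb F_p^2$ to each pair $\{i,j\}$, using no subspace twice. On $\mathcal V\times\mathbb F_p^2$, join $(i,w)$ and $(j,w')$ when $w-w'$ is a nonzero vector in a subspace assigned to $\{i,j\}$. With $t=Q(p-1)/p^2$, properties 1 and 2 follow by counting.

For each nontrivial character of $\mathbb F_p^2$, the adjacency matrix has a block $pE-Q\mathbf W$, where $E$ is the adjacency matrix of at most one edge. Its norm is at most $2p\le3(p-1)$.

Let a set $S$ contain a fraction $x_i$ of the copies of $i$. Put $D=\sum_{i\ne j}x_i(1-x_j)$ and $D_0=\sum_ix_i(1-x_i)$. Then $D-(N-1)D_0=\sum_{i<j}(x_i-x_j)^2\ge0$. The component of $1_S$ in the nontrivial characters has squared norm $p^2D_0$. Hence
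$$\mathrm{cut}(S,\bar S)\ge p^2(p-1)\Bigl(Q\sum_{i\ne j}W_{ij}x_i(1-x_j)-3D_0\Bigr).$$
Under the hypothesis of property 3, the sum is at least $D$, by multilinearity. Since $|S||\bar S|=p^4(D+D_0)$ and $D_0\le D/(N-1)$, property 3 follows. $\square$

The quadratic gap comes from placing $J$ on a small part of a complete graph. A part containing a fraction $v$ of the vertices changes the sparsity of a cut of that size by order $v$, but changes $\alpha^*$ only by order $v^2$.

**Theorem 4.3 (Inapproximability of SRcut)** *There is an absolute constant $C_0$ such that the following hold for simple unweighted graphs with $\boldsymbol\beta=\mathbf e$.*

*(a) Fix $\rho>0$ and $R\ge0$ with $\mu=\max\{\rho,R\}<1/C_0$. It is NP-hard to distinguish instances of margin $(\rho,R)$ from instances with no negative partition at $(1-C_0\rho\mu)\alpha^*$.*

*(b) For every fixed $0<a<1$ there is $\epsilon>0$ such that, at $\alpha=a\alpha^*$, it is NP-hard to distinguish $\mathrm{SRcut}^*_\alpha\le-\epsilon\alpha N^2$ from $\mathrm{SRcut}^*_\alpha=0$.*

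**Proof:** Take $J$ from Lemma 4.1, with $n$ large. For (a), set
$$C_0=\frac{65K}{\gamma^2},\qquad \ell=\Bigl\lfloor\frac{\gamma}{4\mu}\Bigr\rfloor\ge2,\qquad \kappa=\frac{4\rho\ell}{\gamma}\le1 .$$
Extend $J$ by zeros to $N=\ell n$ vertices, and put $W_{ij}=1+\kappa J_{ij}\ge0$ for $i\ne j$. Then
$$\mathrm{SRcut}_\alpha(S)=\kappa\sum_{i\in S,\,j\in\bar S}J_{ij}+(1-\alpha)|S||\bar S|. \tag{3}$$
Since $\ell\ge\gamma/(8\mu)$,
$$1\le\alpha^*(\mathbf W)\le1+\frac{2\kappa K}{\ell^2}\le1+\frac{64K\rho\mu}{\gamma^2}.$$

In the colorable case, add new vertices to one side of the good cut until it has exactly $n$ vertices. Its size ratio is $1/(\ell-1)\ge R$. For $\alpha\ge1-2\rho$, its cost is at most $-4\rho\ell n^2+2\rho\ell n^2<0$. In the other case, (3) is nonnegative for all $S$ at $\alpha=1$.

Apply Lemma 4.2. For large $N$,
$$(1-\rho)\alpha^*(G')\ge(1-2\rho)t,\qquad (1-C_0\rho\mu)\alpha^*(G')\le(1-4/N)t .$$
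This proves (a).

For (b), take $N=n$ and a constant $0<\kappa\le1$ with $1+2\kappa K\le(1-\kappa\gamma)/a$. Define $\mathbf W$ as before, and increase $W_{12}=W_{21}$ until $a\alpha^*(\mathbf W)=1-\kappa\gamma$. This lowers no cut weight and leaves the good cut unchanged. By (3), the good cut costs at most $-\kappa\gamma n^2/2$ whenever $\alpha\ge1-2\kappa\gamma$. For large $N$, Lemma 4.2 gives
$$1-2\kappa\gamma\le a\alpha^*(G')/t\le1-4/N,$$
and (b) follows with $\epsilon=\kappa\gamma/2$. $\square$

## 5 Matching approximation algorithms for SRcut

We return to arbitrary $\mathbf W$ and $\boldsymbol\beta$. In this section, sums over pairs run over ordered pairs $i\ne j$ unless stated otherwise. Put
$$\nu_i=\frac{\beta_i}{|\mathcal V|_\beta},\qquad \omega_{ij}=\frac{W_{ij}}{\alpha^*|\mathcal V|_\beta^2},\qquad B_{ij}=\omega_{ij}-a\nu_i\nu_j .$$
Then $\sum\omega_{ij}=\sum\nu_i\nu_j\le1$. The function
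$$F_a(x)=\sum B_{ij}x_i(1-x_j)$$
equals $\mathrm{SRcut}_{a\alpha^*}/(\alpha^*|\mathcal V|_\beta^2)$ on indicator vectors, and $F_a\ge-a/4$ on $[0,1]^N$. It is multilinear, so any $x\in[0,1]^N$ can be rounded one coordinate at a time without increasing it.

We also use hyperplane rounding [10]. Applied to a positive semidefinite matrix $G$ with unit diagonal, it gives
$$\mathbb E F_a=\frac14\sum B_{ij}\Bigl(1-\frac2\pi\arcsin G_{ij}\Bigr). \tag{4}$$

Our relaxation belongs to the Lasserre hierarchy [14]. Given $k$ and $u$, it minimizes $\tilde{\mathbb E}F_a$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2k+4$, modulo $x_i^2=x_i$, subject to
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}P^2\ge0,\qquad \tilde{\mathbb E}\Bigl[1_E\Bigl(2u-\sum_i\nu_ix_i\Bigr)\Bigr]\ge0 .$$
Here $P$ ranges over polynomials of degree at most $k+2$, and $E$ over assignments to at most $k+1$ variables. Every set $U$ with $\nu(U)\le2u$ gives a feasible solution.

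A solution defines consistent distributions on any $k+2$ variables. After conditioning on at most $k$ variables, let $p_i$ be the mean of $x_i$, let $P_{ij}$ be the mean of $x_ix_j$, and let $V$ be the mean of $F_a$. The matrix $C_{ij}=P_{ij}-p_ip_j$ is positive semidefinite. Put $\Gamma=\sum_{i,j}\nu_i\nu_j|C_{ij}|$, including the diagonal.

The next lemma is the conditioning argument of [3, 19].

**Lemma 5.1 (Conditioning)** *Choose $t$ uniformly from $\{0,\dots,k-1\}$, draw $t$ vertices independently from $\nu$, and sample and condition on their values. Then $\mathbb EV=\tilde{\mathbb E}F_a$ and $\mathbb E\Gamma\le1/(4\sqrt k)$. Every outcome satisfies $\sum_i\nu_ip_i\le2u$ and $\Gamma\le8u^2$.*

**Proof:** Conditioning preserves means on average. Conditioning on $x_j$ lowers the expected variance of $x_i$ by $C_{ij}^2/C_{jj}\ge4C_{ij}^2$, read as zero if $C_{jj}=0$. The $\nu$-average variance starts at no more than $1/4$. Telescoping gives $\mathbb E\sum_{i,j}\nu_i\nu_jC_{ij}^2\le1/(16k)$, and Cauchy–Schwarz bounds $\mathbb E\Gamma$.

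The size constraints give $\sum_i\nu_ip_i\le2u$ and $\sum_j\nu_jP_{ij}\le2up_i$, with $j$ running over all vertices. Finally, $|C_{ij}|\le P_{ij}+p_ip_j$. $\square$

**Theorem 5.2 (Constant Factor from the Critical Parameter On)** *For every fixed $0<\epsilon<1$ there is a randomized polynomial-time algorithm that, given $\alpha\ge\alpha^*$, finds with high probability a set $S$ with*
$$\mathrm{SRcut}_\alpha(S)\le\tfrac13\mathrm{SRcut}^*_\alpha+\epsilon\alpha|\mathcal V|_\beta^2 .$$

**Proof:** Take $a=\alpha/\alpha^*$, $u=1/2$ and $k=\lceil\epsilon^{-2}\rceil$, and condition as in Lemma 5.1. With $\Sigma=\sum\omega_{ij}C_{ij}$,
$$F_a(p)=V+\sum B_{ij}C_{ij}\le V+\Sigma+a\Gamma. \tag{5}$$

Let $r_{ij}=4C_{ij}$ for $i\ne j$, and let $r_{ii}=1$. This matrix is positive semidefinite. By the Schur product theorem, so is $G_{ij}=(7r_{ij}+r_{ij}^2)/8$.

We have $\arcsin G_{ij}\ge7r_{ij}/8$. This is immediate for $r_{ij}\ge0$. For $-1\le r<0$, it follows from
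$$\sin(7r/8)\le7r/8+(7/8)^3|r|^3/6\le(7r+r^2)/8 .$$
Also $\frac2\pi\arcsin G_{ij}\le|r_{ij}|$, and $\sum B_{ij}\le0$ because $a\ge1$. By (4), hyperplane rounding gives
$$\mathbb EF_a\le-c\Sigma+a\Gamma,\qquad c=\frac7{4\pi}. \tag{6}$$

Round $p$ with probability $c/(1+c)>1/3$, and otherwise use the hyperplane. The terms in $\Sigma$ from (5) and (6) cancel. Since $\min F_a\le0$, the overall expected cost is at most $\frac13\min F_a+a\epsilon/4$. As $F_a\ge-a/4$, Markov's inequality shows that the required bound holds with probability $\Omega(\epsilon)$. Repeat and keep the best partition. $\square$

Theorem 5.2 says nothing about a very small cluster, whose whole gain can lie within the additive error. To handle such clusters, we truncate the large means $p_i$ and round the squares of suitably rescaled covariances.

**Theorem 5.3 (Preserving the Margin)** *For every fixed $0<\rho<1$ and $0\le R\le1$ there is a randomized polynomial-time algorithm that, on every instance of margin $(\rho,R)$, finds with high probability a partition negative at*
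$$\bigl(1-10^{-4}\rho\max\{\rho,R\}\bigr)\alpha^* .$$

**Proof:** Let $U$ be the lighter side of the promised partition, so $0<\nu(U)\le1/2$.

If $R>\rho$, then $F_1(U)\le-\rho R/4$. Theorem 5.2 with $\epsilon=\rho R/48$ finds $S$ with $F_1(S)\le-\rho R/16$. This set is negative at $(1-\psi)\alpha^*$ for every $\psi<\rho R/4$.

Now suppose $R\le\rho$. Put
$$\sigma=\rho/100,\qquad a=1-\sigma^2,\qquad k=\bigl\lceil(12/(\rho\sigma^2))^4\bigr\rceil,\qquad F=F_a .$$
Some power of two $u\le1/4$ satisfies $u\le\nu(U)\le2u$. For this $u$, the relaxation has value at most
$$F(U)\le-(\rho-\sigma^2)\tfrac34u\le-\rho u/2 .$$
The geometric mean of the two bounds in Lemma 5.1 gives $\mathbb E\Gamma\le\sqrt2\,uk^{-1/4}$. Some conditioning therefore has $V+2\Gamma/\sigma^2\le-\rho u/4$. Since $V\ge-\sum_i\nu_ip_i\ge-2u$, this conditioning satisfies
$$V\le-25\sigma u,\qquad \Gamma\le\sigma^2u. \tag{7}$$

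Set $h=3u/\sigma-u$ and $T=\{i:p_i>h\}$, and define
$$p_i'=\min\{p_i,h\},\qquad z_i=\frac{p_i'+u}{h+u},\qquad r_{ij}=\frac{C_{ij}}{\sqrt{(p_i+u)(p_j+u)}}\quad(i\ne j). \tag{8}$$
With $r_{ii}=1$, the matrix $r$ is positive semidefinite. Also $z_i=1$ on $T$, and $\nu(T)\le\sum_i\nu_iz_i\le\sigma$.

If $F$ is negative on a singleton, on a level set $\{i:p_i>s\}$, at $p'$ or at $z$, we are done. Assume otherwise. The singletons give $\delta_i:=\sum_{j\ne i}B_{ij}\ge0$, and $\sum_i\delta_i\le\sigma^2$. From $F(z)\ge0$ we get
$$\sum\omega_{ij}z_iz_j\le\sum_i\delta_iz_i+\Bigl(\sum_i\nu_iz_i\Bigr)^2\le2\sigma^2. \tag{9}$$

Put $m_{ij}=(\min\{p_i,p_j\}-h)_+$ and $D_{ij}=P_{ij}-p_i'p_j'-m_{ij}$. The terms involving $\delta_i$ cancel in
$$V\ \ge\ V-F(p')-\int_h^\infty F(\{i:p_i>s\})\,ds\ =\ -\sum B_{ij}D_{ij}.$$
We have $D_{ij}\ge-|C_{ij}|-m_{ij}$ and $\sum\nu_i\nu_jm_{ij}\le\nu(T)\sum_i\nu_ip_i\le2\sigma u$. Hence
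$$V\ge-\sum\omega_{ij}D_{ij}-\Gamma-2\sigma u. \tag{10}$$

If $i$ or $j$ lies in $T$, then $D_{ij}\le\min\{p_i',p_j'\}\le(h+u)z_iz_j$. Otherwise $D_{ij}=C_{ij}=(h+u)r_{ij}\sqrt{z_iz_j}$. Write $\Sigma_2=\sum\omega_{ij}r_{ij}^2$. By (9) and Cauchy–Schwarz,
$$\sum\omega_{ij}D_{ij}\le\frac{3u}\sigma\Bigl(2\sigma^2+\sqrt{2\sigma^2\Sigma_2}\Bigr)=u\bigl(6\sigma+3\sqrt{2\Sigma_2}\bigr).$$
Together with (7) and (10), this yields $3\sqrt{2\Sigma_2}\ge16\sigma$. Thus $\Sigma_2\ge14\sigma^2$.

On the other hand, $\sum\nu_i\nu_jr_{ij}^2\le\sum\nu_i\nu_j|r_{ij}|\le\Gamma/u\le\sigma^2$. Apply (4) to the positive semidefinite matrix $G_{ij}=r_{ij}^2$. Since $s\le\arcsin s\le\pi s/2$ on $[0,1]$,
$$\mathbb EF\le\frac14\Bigl(\sigma^2-\frac{28}\pi\sigma^2+\sigma^2\Bigr)<-\sigma^2 .$$
Because $F\ge-1/4$, the rounded partition is negative with probability at least $4\sigma^2$. Algorithm 1 tries every $u$ and every conditioning, so it includes the choices made above. $\square$

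**Algorithm 1: Finding a Negative Partition when $R\le\rho$**

```
1 FOR u = 1/4, 1/8, ..., down to half the least positive ν_i
2    solve the relaxation with parameters a, k, u
3    FOR each positive-probability assignment to fewer than k variables
4       condition on it and compute p, p', z, r as in (8)
5       record all singletons and all level sets of p
6       round p' and z coordinatewise and record the results
7       record O(1/σ²) hyperplane roundings of (r_ij²)
8 RETURN the recorded partition of least cost
```

## 6 Time complexity

The relaxation has $N^{O(k)}$ variables and constraints, and there are $N^{O(k)}$ conditionings. The number of values of $u$ is polynomial in the input length. Apart from a polynomial factor in that length, the running time is $N^{O(\epsilon^{-2})}$ in Theorem 5.2 and $N^{O(\rho^{-12})}$ in Theorem 5.3.

As is customary, Section 5 treats semidefinite solutions as exact. All moments lie in $[0,1]$, so the programs can be solved to exponentially small error in polynomial time. After conditionings of exponentially small probability are discarded, the slack in the final inequalities absorbs this error.

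## 7 Conclusions

We strengthened the NP-completeness of SRcut to two approximation thresholds. Constant-factor approximation with arbitrarily small additive error is possible from $\alpha^*$ on, and is NP-hard at every fixed smaller multiple of $\alpha^*$. Below $\alpha^*$, the relative distance that an efficient algorithm can preserve is $\Theta(\rho\max\{\rho,R\})$. Theorem 4.3(a) proves optimality when $\max\{\rho,R\}<1/C_0$. In the remaining range, Theorem 5.3 already preserves a constant fraction of the promised distance $\rho$.

The constants in the upper and lower bounds are far apart, and the algorithms are not intended for practical use. The hardness results use $\boldsymbol\beta=\mathbf e$, as does the theorem of [6]. We do not determine whether the quadratic loss is also necessary when $\boldsymbol\beta$ is the degree vector.
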